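\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Feas}{\mathcal{P}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\NF}{NF}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\Pos}{Pos}
\DeclareMathOperator{\Maj}{Maj}

\title{Solving parametric linear matrix inequalities\\ with one signature}
\author{Claude}
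\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A=A_0+x_1A_1+\cdots+x_nA_n$, where the $A_i$ are symmetric $m\times m$
matrices whose entries are polynomials over $\Q$ of degree at most $d$ in $t$
parameters. Naldi, Safey El Din, Taylor and Wang proved that, for generic $A$,
one can describe a dense subset of the parameters at which $A\succeq0$ is
feasible, at a cost polynomial in $n$ and $d$ for fixed $m$ and $t$.
We give a short proof of a stronger statement: for every $A$, the whole set of
feasible parameters can be described deterministically in
$n\,(2^{m^2}d)^{O(t)}$ arithmetic operations.
Feasibility is read from the limiting signature of one explicit symmetric
matrix. Beyond linear algebra, the proof quotes only Buchberger's criterion,
Hermite's theorem and Descartes' rule of signs.
\end{abstract}

\section{Introduction}

\paragraph{Problem statement}
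Let $m,n,t,d$ be positive integers and let $\y=(y_1,\ldots,y_t)$ be parameters.
A \emph{parametric linear matrix} is an expression
$A=A_0+x_1A_1+\cdots+x_nA_n$ in which each $A_i$ is a symmetric $m\times m$
matrix with entries in $\Q[\y]$ of degree at most $d$. The linear matrix
inequality (LMI) $A\succeq 0$ requires $A$ to be positive semi-definite. Its
feasible parameters form the set
\[
  \Feas=\{y\in\R^t\mid A(y,x)\succeq0\text{ for some }x\in\R^n\}.
\]
A \emph{semi-algebraic formula} is built with $\land,\lor,\lnot$ from atoms
$h>0$ and $h=0$, where $h\in\Q[\y]$.

\begin{problem}[Feasibility problem]\label{prob}
From $A$, compute a semi-algebraic formula defining $\Feas$.
\end{problem}

\paragraph{Prior works}
General quantifier elimination \cite{Renegar,BPR96}, applied to
$x_1,\ldots,x_n$, solves Problem~\ref{prob} with a complexity bound exponential
in $n$. Without parameters, Porkolab and Khachiyan \cite{PK} showed that
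semi-definite feasibility in fixed matrix size takes linearly many arithmetic
operations.

Naldi, Safey El Din, Taylor and Wang treat the parametric case. Their main
theorem \cite[Th.~1.1]{NSTW} states that, when $A$ is \emph{generic} of total
degree at most $d$, a formula defining a \emph{dense subset} of $\Feas$ can be
computed in
\begin{equation}\label{eq:old}
  2^{O(mt)}\,n^{O(1)}\,(md)^{O(t)}\,(\delta^\star\Delta^\star)^{O(t)}
\end{equation}
arithmetic operations in $\Q$, with degree bounds $\delta^\star\in n^{O(m^2)}$
and $\Delta^\star\in e^{O(m^2\log m)}n^{O(1)}d^{O(m^2+t)}t^{O(1)}$.
Following \cite{HNS}, their proof stratifies by the rank of $A$ and forms
Lagrange systems on incidence varieties. It establishes the regularity of these
systems by transversality and bounds their degrees by a multilinear B\'ezout
count. It then applies parametric geometric resolutions \cite{Schost} and real
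root classification \cite{GS}.

\paragraph{Contributions}
We prove the following result without any of those steps.

\begin{theorem}\label{thm:main}
A deterministic algorithm solves Problem~\ref{prob} for every parametric linear
matrix $A$ in
\[
  n\,\bigl(2^{m^2}d\bigr)^{O(t)}
\]
arithmetic operations in $\Q$. The output formula has $2^{O(m^2)}$ atoms, of
degree at most $2^{O(m^2)}d$.
\end{theorem}

This contains \cite[Th.~1.1]{NSTW}. Indeed, $\Feas$ is dense in itself, and the
explicit value of $\Delta^\star$ in \cite[Sec.~6.1]{NSTW} is at least
$6^{m(m+1)/2}d\ge 2^{m^2}d$. Our cost is thus at most
$n(\Delta^\star)^{O(t)}$, and the other factors of \eqref{eq:old} are not needed.

The proof has three steps. First, since $M$ and $MM^T$ have the same image for
any real matrix $M$, feasibility amounts to the existence of a real zero of a
quartic $p\ge0$ in only $m(m+1)$ variables. Second, such a zero exists exactly
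when the minimum of $sp+\sum_i z_i^6$ stays bounded as $s\to+\infty$. Third, the
critical equations of this sextic form a Gr\"obner basis at \emph{every} value
of the parameters. A single symmetric matrix with polynomial entries therefore
compares the minimum with a threshold, and there is no exceptional set to
analyze. No algorithm for quantifier elimination, system solving or sample
points is called.

The individual tools are known. Writing a positive semi-definite matrix in
factored form is common in optimization \cite{BM}. Deforming a polynomial by
high powers of the variables and letting the deformation parameters tend to a
limit belongs to the critical point method \cite{GV,Renegar,BPR96}. Hanzon and
Jibetean \cite{HJ} use a sum of even powers to turn the first-order conditions of
a minimization problem into a Gr\"obner basis. Closest to our second and third
steps is Meiburg's manuscript \cite[Sec.~2.2]{Meiburg}, which applies the same
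sextic deformation to a quartic without parameters and chooses its constants
through effective bounds. Combining Hermite's form with Descartes' rule to
eliminate quantifiers is due to Weispfenning \cite{Weispfenning}. Our
contribution is the reduction to $m(m+1)$ variables, uniformly in $y$, and the
arrangement of these tools into a short complete proof.

The gain is in the proof and in the asymptotic bound. Our matrix has size
$2\cdot5^{m(m+1)}$, and we do not propose it as a practical substitute for the
implementation of \cite{NSTW}.

\paragraph{Plan of the paper}
Section~\ref{sec:prelim} collects classical facts. Section~\ref{sec:crit}
carries out the first two steps. Section~\ref{sec:algo} carries out the third,
states the algorithm and proves it correct. Section~\ref{sec:cost} counts the
operations.

\section{Preliminaries}\label{sec:prelim}

The signature $\Sign(H)$ of a real symmetric matrix $H$ is its number of positive
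eigenvalues minus its number of negative ones. We set $\sign(0)=0$ and write
$\z=(z_1,\ldots,z_k)$.

\subsection{Hermite's quadratic form}

\paragraph{Buchberger's criterion {\cite[Ch.~2 and Ch.~5, \S3]{CLO}}}
We need the following special case, in which the leading monomials for a graded
order are pairwise coprime.

\emph{Let $f_1,\ldots,f_k\in\R[\z]$ satisfy $\deg(f_i-z_i^5)<5$. Then they form a
Gr\"obner basis, and
\[
  \B=\{z_1^{\alpha_1}\cdots z_k^{\alpha_k}\mid 0\le\alpha_i\le4\}
\]
is a basis of the vector space $\R[\z]/\langle f_1,\ldots,f_k\rangle$.}

\paragraph{Hermite's theorem {\cite{PRS}, \cite[Th.~4.100]{BPR06}}}
\emph{Let $I\subset\R[\z]$ be an ideal, not necessarily radical, such that
$\R[\z]/I$ has a finite basis $\B$. Let $L_h$ denote multiplication by $h$ on
$\R[\z]/I$. For every $g\in\R[\z]$, the matrix $(\Tr L_{gbb'})_{b,b'\in\B}$ has
signature $\sum_z\sign g(z)$, where $z$ runs over the distinct real zeros of
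$I$.}

\subsection{Signatures and formulas}

The next two lemmas are classical, and we include their proofs.

\begin{lemma}\label{lem:descartes}
Let $H$ be a real symmetric $N\times N$ matrix and write
$\chi(T)=\det(TI_N+H)=\sum_{j=0}^Nc_jT^j$. Then
$\Sign(H)=\sum_{j=1}^N\sign(c_{j-1}c_j)$.
\end{lemma}

\begin{proof}
Let $H$ have $\pi$ positive and $\nu$ negative eigenvalues. Let $V^-$ and $V^+$
count the sign changes in the coefficients of $\chi(-T)$ and $\chi(T)$. By
Descartes' rule, the number of sign changes bounds the number of positive roots
counted with multiplicity, so $\pi\le V^-$ and $\nu\le V^+$.

Consider two successive non-zero coefficients $c_i,c_j$, with $i<j$. If $j-i=1$,
they contribute $1$ to $V^-+V^+$ and $\sign(c_ic_j)$ to $V^--V^+$. If $j-i\ge2$,
they contribute at most $2$ to $V^-+V^+$. The gaps $j-i$ add up to the number
$\pi+\nu$ of non-zero roots of $\chi$, so $V^-+V^+\le\pi+\nu$. Equality must then
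hold throughout. Thus $\pi-\nu=V^--V^+$, and each gap larger than $1$ contributes
$1$ to both $V^-$ and $V^+$, hence $0$ to their difference.
\end{proof}

\begin{lemma}[{see \cite[Ch.~3]{Wegener}}]\label{lem:maj}
One can construct, in time $L^{O(1)}$, a Boolean formula $\Maj_L$ of size
$L^{O(1)}$ which is true exactly when more than half of its $L$ arguments are
true.
\end{lemma}

\begin{proof}
View the arguments as integers $0$ or $1$, written with $O(\log L)$ binary
digits. A circuit of constant depth replaces three integers by two with the same
sum: their digitwise parity and twice their digitwise majority. Doing this on
disjoint triples in parallel leaves at most two integers after $O(\log L)$
rounds. Add them and compare with $L/2$, digit by digit. The whole circuit has
fan-in two and depth $O(\log L)$, so it unfolds into a formula of size
$L^{O(1)}$.
\end{proof}

\section{A feasibility criterion for LMIs}\label{sec:crit}

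\subsection{Reduction to a quartic}

Put $m^*=m(m+1)/2$ and $k=2m^*$. Identify a symmetric $m\times m$ matrix with the
vector of its $m^*$ upper triangular entries, and let $\|\cdot\|^2$ be the sum of
the squares of these entries. Let $M$ be the $m^*\times n$ matrix over $\Q[\y]$
with columns $A_1,\ldots,A_n$, so that $A=A_0+Mx$. Arrange the $k$ variables $\z$
into a vector $u$ of length $m^*$ and a symmetric $m\times m$ matrix $W$, and
define
\begin{equation}\label{eq:p}
  p=\bigl\|A_0+MM^Tu-W^2\bigr\|^2\in\Q[\y,\z].
\end{equation}
This polynomial is non-negative, of degree at most $4$ in $\z$ and at most $4d$
in $\y$.

\begin{lemma}\label{lem:quartic}
A point $y\in\R^t$ lies in $\Feas$ if and only if $p(y,\cdot)$ has a zero in
$\R^k$.
\end{lemma}

\begin{proof}
The real matrices $M(y)$ and $M(y)M(y)^T$ have the same rank, hence the same
image. A real symmetric matrix is positive semi-definite if and only if it is the
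square of a real symmetric matrix.
\end{proof}

\subsection{Deformation}

Let $R,S$ be new indeterminates, with real values denoted by $r,s$, and let
$\K=\Q[\y,R,S]$. Define
\[
  F=S\,p+z_1^6+\cdots+z_k^6\in\K[\z],
  \qquad
  \mu(y,s)=\min_{z\in\R^k}F(y,s,z)\quad(s\ge0).
\]
The minimum is attained because $F(y,s,z)\ge\sum_iz_i^6$.

\begin{lemma}\label{lem:penalty}
If $y\in\Feas$, then $\mu(y,\cdot)$ is bounded on $[0,+\infty)$. Otherwise,
$\mu(y,s)\to+\infty$ as $s\to+\infty$.
\end{lemma}

\begin{proof}
If $y\in\Feas$, Lemma~\ref{lem:quartic} gives a real zero $z$ of $p(y,\cdot)$, and
$0\le\mu(y,s)\le\sum_iz_i^6$ for all $s\ge0$. If $y\notin\Feas$, fix $r\ge0$. Then
$p(y,\cdot)$ has a minimum $\varepsilon>0$ on the compact set
$\{z\in\R^k\mid\sum_iz_i^6\le r\}$. For $s>r/\varepsilon$ we have $F(y,s,z)>r$
both on this set and outside it, so $\mu(y,s)>r$.
\end{proof}

\section{Algorithm for parametric LMIs}\label{sec:algo}

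\subsection{Parametric Hermite matrices}

The critical points of $F$ with respect to $\z$ are the common zeros of
\[
  f_i=\frac16\frac{\partial F}{\partial z_i}
     =z_i^5+\frac S6\,\frac{\partial p}{\partial z_i},
  \qquad 1\le i\le k.
\]
Here $f_i-z_i^5$ has degree at most $3$ in $\z$. Define a $\K$-linear map $\NF$
from $\K[\z]$ to the $\K$-span of $\B$ as follows. For a monomial $v\in\B$, put
$\NF(v)=v$. For any other monomial $v$ in $\z$, take the least $i$ such that
$z_i^5$ divides $v$, and put
\begin{equation}\label{eq:nf}
  \NF(v)=\NF\Bigl(v-\frac{v}{z_i^5}\,f_i\Bigr).
\end{equation}
The argument on the right has smaller degree in $\z$ than $v$, so the recursion
terminates. By induction, $h-\NF(h)\in\langle f_1,\ldots,f_k\rangle$ for all
$h\in\K[\z]$.

Write $\cof(v,h)\in\K$ for the coefficient of $v$ in $h$. For $g\in\K[\z]$, set
\begin{equation}\label{eq:H}
  H_g=\Bigl(\sum_{v\in\B}\cof\bigl(v,\NF(g\,b\,b'\,v)\bigr)\Bigr)_{b,b'\in\B},
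  \qquad\text{and let}\qquad
  H=\begin{pmatrix}H_1&0\\0&H_{R-F}\end{pmatrix}.
\end{equation}
The matrix $H$ is symmetric of size $N=2\cdot5^k$, with entries in $\K$.

\begin{proposition}\label{prop:sign}
Let $y\in\R^t$, $r\in\R$ and $s\ge0$. Then $\Sign H(y,r,s)\ge1$ if
$\mu(y,s)\le r$, and $\Sign H(y,r,s)=0$ otherwise.
\end{proposition}

\begin{proof}
Specialize $(\y,R,S)$ at $(y,r,s)$, and let $I\subset\R[\z]$ be the ideal of the
specialized $f_i$. By Buchberger's criterion, $\B$ is a basis of $\R[\z]/I$. The
congruence $h\equiv\NF(h)$ survives specialization, so $\NF(h)$ specializes to
the expansion of $h$ in this basis. Hence the entries of $H_g$ specialize to
$\Tr L_{gbb'}$, and Hermite's theorem gives
\[
  \Sign H(y,r,s)=\sum_z\Bigl(1+\sign\bigl(r-F(y,s,z)\bigr)\Bigr),
\]
where $z$ runs over the real critical points of $F(y,s,\cdot)$. A term is at
least $1$ if $F(y,s,z)\le r$, and is $0$ otherwise. The smallest value of $F$ at
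a real critical point is $\mu(y,s)$, which proves the claim.
\end{proof}

\subsection{Description of the algorithm}

Order the monomials in $R,S$ lexicographically, comparing the exponents of $S$
first. For $q\in\R[R,S]$, let $\lc(q)$ be its leading coefficient, with
$\lc(0)=0$. Then
\begin{equation}\label{eq:lim}
  \lim_{r\to+\infty}\ \lim_{s\to+\infty}\sign q(r,s)=\sign\lc(q).
\end{equation}
Indeed, suppose $q\ne0$ and let $a(R)$ be its leading coefficient in $S$. Once
$r$ exceeds all real roots of $a$, the inner limit is $\sign a(r)=\sign\lc(q)$.

For $q\in\K$, list its coefficients $h_1,\ldots,h_\ell\in\Q[\y]$ by decreasing
monomials in $R,S$. The formula
\[
  \Pos(q)=\bigvee_{i=1}^{\ell}
  \bigl(h_1=0\land\cdots\land h_{i-1}=0\land h_i>0\bigr)
\]
holds at $y\in\R^t$ if and only if $\lc(q(y,R,S))>0$.

\begin{algo}\label{algo}
\emph{Input:} a parametric linear matrix $A$.
\emph{Output:} a formula $\Phi$ defining $\Feas$.
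\begin{enumerate}
  \item Compute $p$ by \eqref{eq:p}.
  \item Compute $H$ by \eqref{eq:nf} and \eqref{eq:H}.
  \item Compute $\det(TI_N+H)=\sum_{j=0}^Nc_jT^j$ and $q_j=c_{j-1}c_j\in\K$ for
        $1\le j\le N$.
  \item Return
        $\Phi=\Maj_{2N}\bigl(\Pos(q_1),\lnot\Pos(-q_1),\ldots,
        \Pos(q_N),\lnot\Pos(-q_N)\bigr)$.
\end{enumerate}
\end{algo}

\paragraph{Proof of correctness}

\begin{theorem}\label{thm:correct}
For every $A$ and every $y\in\R^t$, the formula $\Phi$ holds at $y$ if and only
if $y\in\Feas$.
\end{theorem}

\begin{proof}
Put $\sigma_j=\sign\lc(q_j(y,R,S))$. By Lemma~\ref{lem:descartes} and
\eqref{eq:lim},
\[
  \lim_{r\to+\infty}\ \lim_{s\to+\infty}\Sign H(y,r,s)
  =\sigma_1+\cdots+\sigma_N .
\]
We evaluate the left side with Lemma~\ref{lem:penalty} and
Proposition~\ref{prop:sign}. If $y\in\Feas$, the signature is at least $1$ for
all large $r$ and all $s\ge0$. If $y\notin\Feas$, the inner limit is $0$ for
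every $r$. Thus $y\in\Feas$ if and only if $\sum_j\sigma_j>0$.

Exactly $1+\sigma_j$ of the two formulas $\Pos(q_j)$ and $\lnot\Pos(-q_j)$ hold
at $y$. So $N+\sum_j\sigma_j$ arguments of $\Maj_{2N}$ are true, and $\Phi$ holds
at $y$ if and only if $\sum_j\sigma_j>0$.
\end{proof}

\section{Complexity analysis}\label{sec:cost}

\subsection{Degree bounds}

Let $\K_e\subset\K$ be the space of polynomials of degree at most $4de$ in $\y$
and at most $e$ in $(R,S)$. Note that $\K_e\K_{e'}\subset\K_{e+e'}$.

\begin{lemma}\label{lem:deg}
For a monomial $v$ of degree $e$ in $\z$, the coefficients of $\NF(v)$ lie in
$\K_e$. The entries of $H$ lie in $\K_{12k+7}$.
\end{lemma}

\begin{proof}
As polynomials in $\z$, the $f_i$ and $R-F$ have coefficients in $\K_1$. The
first claim follows from \eqref{eq:nf} by induction on $e$. Elements of $\B$ have
degree at most $4k$. So for $g\in\{1,R-F\}$, the products $gbb'v$ in
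\eqref{eq:H} have degree at most $12k+6$ in $\z$ and coefficients in $\K_1$.
This gives the second claim.
\end{proof}

\subsection{Arithmetic complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{algo} is deterministic, and it is correct by
Theorem~\ref{thm:correct}. We first count its operations in $\K$.

Step 1 takes $O(nm^4)$ operations to form $MM^T$, and $m^{O(1)}$ more to expand
$p$. No later step depends on $n$.

In Step 2, we tabulate $\NF(v)$, by increasing degree, for the
$\binom{13k+6}{k}\le2^{13k+6}$ monomials of degree at most $12k+6$. By
\eqref{eq:nf}, each one outside $\B$ is a linear combination of $O(k^3)$ earlier
vectors of length $5^k$. The table, and then $H$, cost $2^{O(k)}$ operations.

In Step 3, we compute $H,H^2,\ldots,H^N$ and apply Newton's identities
\[
  c_N=1,\qquad
  c_{N-j}=\frac1j\sum_{i=1}^j(-1)^{i-1}c_{N-j+i}\Tr(H^i)
  \quad(1\le j\le N).
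\]
This takes $O(N^4)=2^{O(k)}$ operations.

By Lemma~\ref{lem:deg}, the entries of $H^j$ and the coefficient $c_{N-j}$ lie in
$\K_{j(12k+7)}$. Every element of $\K$ computed above therefore lies in $\K_E$,
where $E=2N(12k+7)=2^{O(k)}$. Such an element has at most
\[
  D=(4dE+1)^t(E+1)^2=(2^kd)^{O(t)}
\]
rational coefficients, so one operation in $\K$ costs $O(D^2)$ operations in
$\Q$. As $k\le2m^2$, the total is $n\,2^{O(k)}D^2=n\,(2^{m^2}d)^{O(t)}$.

Step 4 only copies coefficients of the $\pm q_j$. Each $\Pos(\pm q_j)$ has at
most $(E+1)^4$ atoms, and $\Maj_{2N}$ has size $N^{O(1)}$ by
Lemma~\ref{lem:maj}. Hence $\Phi$ has $2^{O(m^2)}$ atoms, of degree at most
$4dE=2^{O(m^2)}d$, and it can be written out within the same bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BPR96}
S.~Basu, R.~Pollack, and M.-F. Roy.
\newblock On the combinatorial and algebraic complexity of quantifier
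elimination.
\newblock {\em Journal of the ACM}, 43(6):1002--1045, 1996.

\bibitem{BPR06}
S.~Basu, R.~Pollack, and M.-F. Roy.
\newblock {\em Algorithms in Real Algebraic Geometry}.
\newblock Springer, second edition, 2006.

\bibitem{BM}
S.~Burer and R.~D.~C. Monteiro.
\newblock A nonlinear programming algorithm for solving semidefinite programs via
low-rank factorization.
\newblock {\em Mathematical Programming}, 95:329--357, 2003.

\bibitem{CLO}
D.~Cox, J.~Little, and D.~O'Shea.
\newblock {\em Ideals, Varieties, and Algorithms}.
\newblock Springer, fourth edition, 2015.

\bibitem{GS}
L.~Gaillard and M.~Safey El~Din.
\newblock Solving parameter-dependent semi-algebraic systems.
\newblock In {\em Proceedings of ISSAC 2024}, pages 447--456, 2024.

\bibitem{GV}
D.~Yu. Grigor'ev and N.~N. Vorobjov.
\newblock Solving systems of polynomial inequalities in subexponential time.
\newblock {\em Journal of Symbolic Computation}, 5:37--64, 1988.

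\bibitem{HJ}
B.~Hanzon and D.~Jibetean.
\newblock Global minimization of a multivariate polynomial using matrix methods.
\newblock {\em Journal of Global Optimization}, 27:1--23, 2003.

\bibitem{HNS}
D.~Henrion, S.~Naldi, and M.~Safey El~Din.
\newblock Exact algorithms for linear matrix inequalities.
\newblock {\em SIAM Journal on Optimization}, 26(4):2512--2539, 2016.

\bibitem{Meiburg}
A.~Meiburg.
\newblock $\exists\mathbb{R}\subseteq\mathsf{CH}$.
\newblock arXiv:2610.10514, 2026.

\bibitem{NSTW}
S.~Naldi, M.~Safey El~Din, A.~Taylor, and W.~Wang.
\newblock Solving generic parametric linear matrix inequalities.
\newblock arXiv:2503.01487, 2025.

\bibitem{PRS}
P.~Pedersen, M.-F. Roy, and A.~Szpirglas.
\newblock Counting real zeros in the multivariate case.
\newblock In {\em Computational Algebraic Geometry}, pages 203--224.
Birkh\"auser, 1993.

\bibitem{PK}
L.~Porkolab and L.~Khachiyan.
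\newblock On the complexity of semidefinite programs.
\newblock {\em Journal of Global Optimization}, 10:351--365, 1997.

\bibitem{Renegar}
J.~Renegar.
\newblock On the computational complexity and geometry of the first-order theory
of the reals, I--III.
\newblock {\em Journal of Symbolic Computation}, 13(3):255--352, 1992.

\bibitem{Schost}
\'E.~Schost.
\newblock Computing parametric geometric resolutions.
\newblock {\em Applicable Algebra in Engineering, Communication and Computing},
13(5):349--393, 2003.

\bibitem{Wegener}
I.~Wegener.
\newblock {\em The Complexity of Boolean Functions}.
\newblock Wiley--Teubner, 1987.

\bibitem{Weispfenning}
V.~Weispfenning.
\newblock A new approach to quantifier elimination for real algebra.
\newblock In {\em Quantifier Elimination and Cylindrical Algebraic
Decomposition}, pages 376--392. Springer, 1998.

\end{thebibliography}

\end{document}
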